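# A SHORT PROOF OF THE LUO–TSENG REDUCED-GRADIENT ERROR BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a function $g(Ex)+\langle q,x\rangle$, with $g$ strongly convex and $\nabla g$ Lipschitz continuous, attain its minimum over the intersection of a polyhedral set with an affine set. Luo and Tseng bounded the distance to the solution set by a multiple of a reduced-gradient residual, for points of a level set at which this residual is small. We give a short proof from first principles. It removes the multiplier from the argument by passing to a nearby feasible point that keeps all active constraints. No compactness argument or multiplier estimate is needed, and the level set restriction disappears. The same tools give the identification of active constraints. They also give the linear convergence of reduced-gradient projection algorithms when the polyhedral set is the nonnegative orthant and the sufficient descent parameter is less than one. An example shows that this last condition cannot simply be dropped.

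**Key words.** local error bound, polyhedral set, active constraints, reduced-gradient projection, linear convergence

**AMS subject classifications.** 90C25, 90C31

## 1. Introduction

This paper concerns the problem

$$\text{minimize } f(x)=g(Ex)+\langle q,x\rangle\quad\text{subject to } x\in\mathcal X=\{x\in\mathcal C\mid Bx=c\},\tag{1.1}$$

where $\mathcal C=\{x\in\Re^n\mid Ax\ge b\}$ and the matrices $E$, $A$, $B$ have $m$, $k$, $l$ rows, respectively. The function $g$ is differentiable on $\Re^m$ and, for some $\rho,\sigma>0$ and all $u,v$,

$$\|\nabla g(u)-\nabla g(v)\|\le\rho\|u-v\|,\qquad \langle\nabla g(u)-\nabla g(v),u-v\rangle\ge\sigma\|u-v\|^2.\tag{1.2}$$

The solution set $\mathcal X^*$ is nonempty, though it may be unbounded. These assumptions are in force throughout. We write $v^*$ for the optimal value and $\phi(x)$ for the distance from $x$ to $\mathcal X^*$.

Let $[\cdot]^+_{\mathcal C}$ be the projection onto $\mathcal C$. With a point $x\in\Re^n$ and a multiplier $p\in\Re^l$ we associate

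$$z(x,p)=[x-\nabla f(x)+B^Tp]^+_{\mathcal C},\qquad \gamma(x,p)=\|x-z(x,p)\|+\|Bx-c\|.$$

The main theorem of Luo and Tseng [LuT93, Thm. 3.2] states that, for each $v\ge v^*$, there is a $\kappa$ such that

$$\phi(x)\le\kappa\,\gamma(x,p)\tag{1.3}$$

whenever $x\in\mathcal C$, $f(x)\le v$, and $\gamma(x,p)$ is below a threshold depending on $v$. Their proof uses directions of recession to bound $Ex$ on perturbed level sets. It then identifies the active constraints by an argument with cluster points. Finally, it compares two Kuhn–Tucker systems through Hoffman's bound [Hof52], estimating the point and the multipliers together. They note that Robinson's theorem on polyhedral multifunctions [Rob81] shortens the proof, at the cost of the identification result. Since that theorem is local, one must still show first that $Ex$ is near its value on $\mathcal X^*$.

The bound without $B$ and $p$, which goes back to [BeG82] and [LuT92], has since been treated in several other ways. Hoffman's bound, applied to a linear description of $\mathcal X^*$, gives error bounds and quadratic growth on level sets or compact feasible sets (see [WaL14], [BeS17], and [NNG19]). Quadratic growth is related to residual bounds in [DrL18], and a general framework is given in [ZhS17]. These arguments concern feasible points. The additional difficulty in (1.3) is that $Bx-c$ need not vanish and $p$ is arbitrary, so the term $\langle p,Bx-c\rangle$ has no evident control. Related primal–dual bounds appear in [HoL17] for compact polyhedra and in [ZhL20] for strongly convex objectives. Their connection with metric subregularity of the Kuhn–Tucker mapping is studied in [LiL26].

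Our first aim is to prove (1.3) without estimating any multiplier. We move $z=z(x,p)$ to a nearby $y\in\mathcal X$ at which all constraints active at $z$ are still active. A feasible direction of $\mathcal X$ at $y$ is then a feasible direction of $\mathcal C$ at $z$, and it is orthogonal to $B^Tp$. Testing the projection inequality with such a direction eliminates $p$ and shows that $y$ is nearly stationary. This step, which we have not seen used for (1.3), replaces the recession argument, the cluster point argument, and the primal–dual estimate. The one polyhedral fact required is proved here by linear algebra, so neither Hoffman's nor Robinson's theorem is assumed. The resulting bound needs neither $f(x)\le v$ nor $x\in\mathcal C$.

Our second aim is to recover the linear convergence theorem [LuT93, Thm. 5.3] for reduced-gradient projection (RGP) algorithms, where $\mathcal C$ is the nonnegative orthant. That theorem is stated for every sufficient descent parameter $\tau_3>0$. We prove it for $\tau_3<1$, and for any $\tau_3>0$ if the stepsizes stay bounded away from zero. We also show that the unrestricted statement fails for $\tau_3=2$.

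Two lemmas are proved in §2, and the error bound follows in §3. The algorithms are recalled in §4 and analyzed in §5. Some remarks are collected in §6.

All norms are Euclidean, and matrix norms are the induced ones. For a matrix $H$, we write $H_i$ for its $i$th row and $H_I$ for the submatrix of rows indexed by $I$, and similarly for vectors.

## 2. Technical preliminaries

The first lemma says that a point of a polyhedron which nearly satisfies some linear equations can be corrected without releasing an active constraint. Part (b) is a case of Hoffman's bound. Part (a) is a facewise version of it, with the threshold chosen by the finiteness device of [Rob81]. The proof repeats the ratio test of linear programming. Estimates are similarly summed over pieces with a fixed active set in [MaS87] and [ZhL20].

**LEMMA 2.1.** *Let $\mathcal P=\{u\mid Hu\ge h\}$ be a polyhedral set, and let $I(u)=\{i\mid H_iu=h_i\}$. Given a matrix $M$ and a vector $e$, let $\mathcal Q=\{u\in\mathcal P\mid Mu=e\}$. There exist $\delta,\theta>0$ with the following properties.*

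(a) *For every $u\in\mathcal P$ with $\|Mu-e\|\le\delta$, there is a $y\in\mathcal Q$ with $I(y)\supseteq I(u)$ and $\|y-u\|\le\theta\|Mu-e\|$.*

(b) *If $\mathcal Q\ne\emptyset$, then $\operatorname{dist}(u,\mathcal Q)\le\theta\|Mu-e\|$ for every $u\in\mathcal P$.*

*Proof.* The sets $\{Mu\mid H_Iu=h_I\}$ are affine, hence closed, and there are finitely many of them. Take $\delta>0$ smaller than the distance from $e$ to each one that does not contain $e$. For each $I$, choose a linear right inverse of the map $M:\ker H_I\to M(\ker H_I)$, and let $\theta>0$ bound the norms of these inverses.

(a) We use induction on the number of constraints inactive at $u$. Put $I=I(u)$. The choice of $\delta$ gives $e-Mu\in M(\ker H_I)$, so there is a $v$ with

$$H_Iv=0,\qquad Mv=e-Mu,\qquad \|v\|\le\theta\|Mu-e\|.$$

If $u+v\in\mathcal P$, as is the case when no constraint is inactive, take $y=u+v$. Otherwise, let $t\in(0,1)$ be the largest number with $u'=u+tv\in\mathcal P$. Then $I(u')$ strictly contains $I$, and $Mu'-e=(1-t)(Mu-e)$. The induction hypothesis, applied to $u'$, gives a $y\in\mathcal Q$ with $I(y)\supseteq I$ and

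$$\|y-u\|\le\theta(1-t)\|Mu-e\|+t\|v\|\le\theta\|Mu-e\|.$$

(b) Let $y$ be the point of $\mathcal Q$ nearest to $u$. For $t\in(0,1]$, it is also the point of $\mathcal Q$ nearest to $y+t(u-y)\in\mathcal P$. Replacing $u$ by the latter point therefore multiplies both sides of the claimed inequality by $t$. For small $t$, part (a) applies. □

Fix an $L>0$ with $L\ge\rho\|E\|^2$. Since $\nabla f(x)=E^T\nabla g(Ex)+q$, we obtain from (1.2) that, for all $x,y$,

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\sigma\|Ex-Ey\|^2.\tag{2.1}$$

In particular $f$ is convex, so $w\in\mathcal X$ is optimal if and only if $\langle\nabla f(w),y-w\rangle\ge0$ for all $y\in\mathcal X$. Fix one solution $\bar x$, put $\bar d=\nabla f(\bar x)$, and let

$$\mathcal S=\{w\in\mathcal X\mid Ew=E\bar x,\ \langle\bar d,w\rangle=\langle\bar d,\bar x\rangle\}.$$

For $w\in\mathcal S$ and $y\in\mathcal X$ we have

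$$\nabla f(w)=\bar d,\qquad\langle\bar d,y-w\rangle=\langle\bar d,y-\bar x\rangle\ge0.\tag{2.2}$$

Hence $\mathcal S\subseteq\mathcal X^*$. The second lemma treats feasible points that are nearly stationary. It adapts the quadratic growth arguments of [WaL14], [BeS17], and [NNG19], with near stationarity taking the place of a bound on $f$.

**LEMMA 2.2.** *We have $\mathcal X^*=\mathcal S$. Moreover, there exist $\eta_0,\kappa_0>0$ such that $\phi(y)\le\kappa_0\eta$ whenever $y\in\mathcal X$ and $\eta\in[0,\eta_0]$ satisfy*

$$\langle\nabla f(y),y-w\rangle\le\eta\|y-w\|\qquad\forall w\in\mathcal X.\tag{2.3}$$

*Proof.* Let $\theta_0$ be the constant of Lemma 2.1(b) for $\mathcal P=\mathcal X$ and the equations defining $\mathcal S$. Put $\eta_0=1/(2\theta_0)$ and $\kappa_0=4\theta_0^2/\sigma$. Given $y$ and $\eta$, let $w$ be the point of $\mathcal S$ nearest to $y$, and set

$$D=\|y-w\|,\qquad a=\|Ey-Ew\|,\qquad\xi=\langle\bar d,y-w\rangle\ge0.$$

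By (2.1)–(2.3),

$$\sigma a^2+\xi\le\langle\nabla f(y),y-w\rangle\le\eta D.$$

Lemma 2.1(b) now gives $D\le\theta_0(a+\xi)\le\theta_0a+D/2$. Thus $D^2\le4\theta_0^2a^2\le\kappa_0\eta D$, and so $\phi(y)\le D\le\kappa_0\eta$. Finally, any $y\in\mathcal X^*$ satisfies (2.3) with $\eta=0$, which gives $D=0$ and $y\in\mathcal S$. □

## 3. The local error bound

We can now prove the main theorem.

**THEOREM 3.1 (local error bound).** *Under the assumptions of §1, there exist $\epsilon,\kappa>0$, determined by the problem data, such that*

$$\phi(x)\le\kappa\left(\|x-[x-\nabla f(x)+B^Tp]^+_{\mathcal C}\|+\|Bx-c\|\right)$$

*for all $(x,p)\in\Re^n\times\Re^l$ with $\gamma(x,p)\le\epsilon$.*

*Proof.* Let $\delta,\theta$ be the constants of Lemma 2.1 for $\mathcal P=\mathcal C$, $M=B$, and $e=c$. Put

$$\kappa_1=1+\theta(1+\|B\|),\qquad\epsilon=\min\left\{\frac{\delta}{1+\|B\|},\ \frac{\eta_0}{1+L\kappa_1}\right\}.$$

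Suppose that $\gamma=\gamma(x,p)\le\epsilon$, and let $z=z(x,p)$. Then $z\in\mathcal C$ and $\|Bz-c\|\le(1+\|B\|)\gamma\le\delta$. By Lemma 2.1(a), there is a $y\in\mathcal X$ with $I(y)\supseteq I(z)$ and

$$\|x-y\|\le\|x-z\|+\theta\|Bz-c\|\le\kappa_1\gamma.\tag{3.1}$$

Take any $w\in\mathcal X$. For $i\in I(z)$ we have $A_i(w-y)=A_iw-b_i\ge0$. Hence $z+t(w-y)\in\mathcal C$ for small $t>0$. Because $z$ is the projection of $x-\nabla f(x)+B^Tp$ onto $\mathcal C$, this implies

$$\langle x-\nabla f(x)+B^Tp-z,\ w-y\rangle\le0.$$

The term containing $p$ vanishes, since $Bw=By$. Using (2.1) and (3.1), we obtain

$$\langle\nabla f(y),y-w\rangle\le\langle x-z+\nabla f(y)-\nabla f(x),\ y-w\rangle\le(1+L\kappa_1)\gamma\,\|y-w\|.$$

Thus (2.3) holds with $\eta=(1+L\kappa_1)\gamma\le\eta_0$, and Lemma 2.2 yields

$$\phi(x)\le\|x-y\|+\phi(y)\le\big(\kappa_1+\kappa_0(1+L\kappa_1)\big)\gamma.\qquad\square$$

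In [LuT93, Thm. 3.2] the threshold is imposed on the two terms of $\gamma$ separately. That statement follows with the threshold $\epsilon/2$, for all levels $v$ at once.

A remark after that theorem strengthens it by identifying active constraints, and one more use of Lemma 2.1 gives this too. Following [LuT93], call $I\subseteq\{1,\dots,k\}$ *identifiably basic* at $(x,p)$ if, with $z=z(x,p)$, some $\lambda\in[0,\infty)^k$ satisfies

$$x-z+B^Tp+A^T\lambda=\nabla f(x),\qquad A_Iz=b_I,\qquad\lambda_i=0\quad\forall i\notin I.\tag{3.2}$$

**COROLLARY 3.2.** *There exist $\epsilon',\kappa'>0$ such that, if $\gamma(x,p)\le\epsilon'$ and $I$ is identifiably basic at $(x,p)$, then $I$ is identifiably basic at some $(x^*,p^*)\in\mathcal X^*\times\Re^l$ with $\|x-x^*\|+\|p-p^*\|\le\kappa'\gamma(x,p)$.*

*Proof.* In Lemma 2.1, take $\mathcal P=\mathcal C\times\Re^l\times[0,\infty)^k$ and

$$M(z,p,\lambda)=(Bz,\ Ez,\ \langle\bar d,z\rangle,\ B^Tp+A^T\lambda),\qquad e=(c,\ E\bar x,\ \langle\bar d,\bar x\rangle,\ \bar d).$$

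Let $\gamma=\gamma(x,p)\le\epsilon$, and let $z,\lambda$ be as in (3.2). Theorem 3.1 gives a $w\in\mathcal X^*=\mathcal S$ with $\|x-w\|\le\kappa\gamma$. The vector

$$M(z,p,\lambda)-e=\big(B(z-w),\ E(z-w),\ \langle\bar d,z-w\rangle,\ \nabla f(x)-\nabla f(w)+z-x\big)$$

therefore has norm at most a constant times $\gamma$. For $\gamma$ below a fixed threshold, Lemma 2.1(a) gives $(x^*,p^*,\lambda^*)\in\mathcal P$, within a constant times $\gamma$ of $(z,p,\lambda)$, such that

$$x^*\in\mathcal S,\qquad B^Tp^*+A^T\lambda^*=\bar d=\nabla f(x^*),\qquad A_Ix^*=b_I,\qquad\lambda_i^*=0\quad\forall i\notin I.$$

These relations imply $\langle A^T\lambda^*,u-x^*\rangle\ge0$ for all $u\in\mathcal C$, so $z(x^*,p^*)=[x^*-A^T\lambda^*]^+_{\mathcal C}=x^*$. Hence (3.2) holds at $(x^*,p^*)$. The distance estimate follows from $\|x-z\|\le\gamma$. □

## 4. RGP algorithms

In this section and the next, $\mathcal C=[0,\infty)^n$ and $[\cdot]_+$ is the projection onto $\mathcal C$. We recall the class of algorithms introduced in [LuT93]. It is shown there to contain the gradient projection algorithm, an algorithm of Bertsekas, and an algorithm of active set type.

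Fix $\tau_1>0$ and $\tau_2\in(0,\infty]$. Given $x\in\mathcal X$ and $\alpha>0$, an *RGP iteration* produces a multiplier $p$ and a point $x'$ such that, with $d=\nabla f(x)-B^Tp$,

$$x'_j=[x_j-\alpha d_j]_+\quad\text{if }d_j\ne0,\tag{4.1}$$

$$\|x'-x\|\le\tau_1\|x-[x-\alpha d]_+\|,\tag{4.2}$$

$$x'\in\mathcal X\quad\text{if }\alpha<\tau_2/\|\nabla f(x)\|.\tag{4.3}$$

Here $\tau_2/0=\infty$. The stepsize rule has parameters $\beta\in(0,1)$ and $\tau_3>0$. Put $\tau_4=\frac12\rho\|E\|^2\tau_1^2+\tau_3$. At each iterate $x$, the rule starts from any $\alpha_0\ge\min\{1/\tau_4,\tau_2/\|\nabla f(x)\|\}$. It accepts the first of $\alpha_0,\beta\alpha_0,\beta^2\alpha_0,\dots$ for which $x'\in\mathcal X$ and

$$f(x)-f(x')\ge\tau_3\,\alpha\,\gamma(x,p)^2.\tag{4.4}$$

It is convenient to describe an iteration through the vectors

$$s=\min\{x/\alpha,d\},\qquad\mu=d-s,$$

where the minimum is taken componentwise. We have $x-[x-\alpha d]_+=\alpha s$ and $\gamma=\gamma(x,p)=\|\min\{x,d\}\|$. Comparing components and using (4.2), we find

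$$\min\{1,1/\alpha\}\gamma\le\|s\|\le\max\{1,1/\alpha\}\gamma,\qquad\|x'-x\|\le\tau_1\alpha\|s\|.\tag{4.5}$$

If $\mu_j>0$, then $d_j>s_j=x_j/\alpha\ge0$, and so $x'_j=0$ by (4.1). Therefore

$$\mu\ge0,\qquad\langle\mu,s\rangle\ge0,\qquad\mu_jx'_j=0\quad\forall j.\tag{4.6}$$

## 5. Convergence of RGP algorithms

We begin with the stepsizes, using the descent estimate of [LuT93, Lemma 5.1].

**LEMMA 5.1.** *If $\tau_3<1$, then the stepsize rule terminates at every $x\in\mathcal X$, and the stepsizes along any generated sequence are bounded away from zero.*

*Proof.* Consider a trial stepsize

$$\alpha<\hat\alpha(x)=\min\left\{1,\ \frac{2(1-\tau_3)}{L\tau_1^2},\ \frac{\tau_2}{\|\nabla f(x)\|}\right\}.$$

Then $x'\in\mathcal X$ by (4.3). Relations (4.1) and (4.6) give

$$\langle\nabla f(x),x-x'\rangle=\langle d,x-x'\rangle=\alpha\langle d,s\rangle\ge\alpha\|s\|^2.$$

By (2.1) and (4.5), it follows that

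$$f(x)-f(x')\ge\alpha\|s\|^2-\tfrac L2\|x'-x\|^2\ge\alpha\left(1-\tfrac12L\tau_1^2\alpha\right)\|s\|^2\ge\tau_3\alpha\gamma^2.$$

So the rule terminates, with a stepsize of at least $\min\{\alpha_0,\beta\hat\alpha(x)\}$.

It remains to bound $\nabla f$ along a generated sequence $\{x^r\}$. Integrating the second inequality of (2.1) from $\bar x$ to $x^r$, and using (2.2) and (4.4), we get

$$\tfrac\sigma2\|Ex^r-E\bar x\|^2\le f(x^r)-v^*\le f(x^0)-v^*.$$

Hence $\{Ex^r\}$ is bounded, and so is $\{\nabla f(x^r)\}$. □

The next proof shows that the iterates reach the face of $\mathcal X$ on which $\langle\bar d,\cdot\rangle$ is least, a phenomenon studied in [BuM94]. On that face, the cost error is at most $L\phi^2$. No upper bound on the stepsizes is assumed.

**THEOREM 5.2 (linear convergence).** *Let $\mathcal C=[0,\infty)^n$, and let $\{x^r\}\subseteq\mathcal X$ be generated by RGP iterations with the stepsize rule of §4. Suppose that $\tau_3<1$ or, more generally, that the stepsizes are bounded away from zero. Then $\{x^r\}$ converges R-linearly to a point of $\mathcal X^*$, and $\{f(x^r)\}$ converges R-linearly to $v^*$.*

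*Proof.* Let $\alpha^r,p^r,s^r,\mu^r,\gamma_r$ be the quantities of iteration $r$. Put $\Delta_r=f(x^r)-v^*$ and $\underline\alpha=\inf_r\alpha^r>0$ (cf. Lemma 5.1). Summing (4.4) shows that $\gamma_r\to0$, and then $s^r\to0$ by (4.5). For large $r$, Theorem 3.1 gives a $w^r\in\mathcal S$ with $\|x^r-w^r\|\le\kappa\gamma_r$. Since $\nabla f(w^r)=\bar d$,

$$B^Tp^r+\mu^r=\nabla f(x^r)-s^r\to\bar d.$$

Apply Lemma 2.1(a) with $\mathcal P=\Re^l\times[0,\infty)^n$, $M(p,\mu)=B^Tp+\mu$, and $e=\bar d$. For each large $r$, it yields $\bar d=B^T\hat p+\hat\mu$, where $\hat\mu\ge0$ and $\hat\mu_j=0$ whenever $\mu^r_j=0$. By (4.6), $\langle\hat\mu,x^{r+1}\rangle=0$, so

$$\langle\bar d,x^{r+1}-\bar x\rangle=-\langle\hat\mu,\bar x\rangle\le0.$$

In view of (2.2), $\langle\bar d,x^r-w^r\rangle=0$ for all large $r$. Convexity then gives

$$\Delta_r\le\langle\nabla f(x^r)-\nabla f(w^r),x^r-w^r\rangle\le L\kappa^2\gamma_r^2.$$

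Together with (4.4), this shows that, for all large $r$,

$$\tau_3\alpha^r\gamma_r^2\le\Delta_r-\Delta_{r+1}\le\Delta_r\le L\kappa^2\gamma_r^2.\tag{5.1}$$

Thus $\Delta_r-\Delta_{r+1}\ge\tau_3\underline\alpha\,\Delta_r/(L\kappa^2)$. So $\Delta_r$ tends to zero geometrically, and by (5.1) so does $\gamma_r$. Relation (5.1) also shows that $\alpha^r\le L\kappa^2/\tau_3$ unless $\gamma_r=0$. In either case, (4.5) gives

$$\|x^{r+1}-x^r\|\le\tau_1\max\{1,L\kappa^2/\tau_3\}\,\gamma_r.$$

Hence $\{x^r\}$ converges R-linearly. Its limit lies in $\mathcal X$ and has cost $v^*$. □

The condition $\tau_3<1$ does not appear in [LuT93], because a factor $\alpha$ is lost in the last displayed inequality of the proof of Lemma 5.1 there. The following example shows that some condition is needed.

*Example 5.3.* Take $B=0$, $c=0$, and the iteration $x'=[x-\alpha\nabla f(x)]_+$. For $n=1$, $f(x)=x^2/2$, and $x=1$, we have $\gamma=1$ and $f(x)-f(x')<\alpha$ for all $\alpha>0$. So the rule need not terminate when $\tau_3\ge1$.

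Even when it always terminates, the limit need not be optimal. Let $n=2$, $f(x)=x_1+x_2^2/2$, $\tau_3=2$, and $\beta=1/4$. Suppose that $0<x_1\le0.01$ and $0.8\le x_2\le0.9$, so that $\gamma^2=x_1^2+x_2^2$. Choose $\alpha_0=4^Nx_1/2$, with the integer $N\ge0$ large enough for $\alpha_0$ to be admissible. Each trial stepsize $\alpha\ge2x_1$ is rejected, because

$$f(x)-f(x')\le x_1+\alpha x_2^2\le\alpha(\tfrac12+x_2^2)<2\alpha\gamma^2.$$

The stepsize $\alpha=x_1/2$ is accepted, because

$$f(x)-f(x')=\alpha(1+x_2^2-\tfrac12\alpha x_2^2)\ge2\alpha\gamma^2.$$

Starting from $(0.01,0.9)$, the first coordinate is halved at every iteration and the stepsizes sum to $0.01$. The second coordinate therefore stays above $0.89$, whereas $\mathcal X^*=\{0\}$.

## 6. Concluding remarks

The proof of the error bound consists of Lemmas 2.1 and 2.2 and the transfer from $z$ to $y$ in Theorem 3.1. The polyhedral estimates in it come from two uses of Lemma 2.1, one to reach $\mathcal X$ and one to reach $\mathcal X^*$.

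The arguments of §§2–3 use $f$ only through its gradient and the first-order optimality condition. They remain valid when $\nabla f$ is replaced by $F(x)=E^TG(Ex)+q$, with $G$ Lipschitz continuous and strongly monotone. In that case $\mathcal X^*$ is the solution set, assumed nonempty, of the variational inequality for $F$ over $\mathcal X$. This proves the extension to such problems indicated in [LuT93, §6].
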